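\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\Ric}{\mathcal{R}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\Sge}{\mathcal{S}_{\geq}}
\newcommand{\Hn}{\mathbb{H}_n}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\dom}{\operatorname{dom}(\mathcal{R})}

\begin{document}

\begin{frontmatter}
\title{A short proof of the maximal solution theorem for the conjugate
discrete-time algebraic Riccati equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a conjugate discrete-time algebraic Riccati equation
$X=\mathcal{R}(X)$ with Hermitian weights. Assume that some Hermitian matrix
gives a stable closed loop, and that some Hermitian $P\leq\mathcal{R}(P)$
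satisfies $R+B^H\overline{P}B>0$. Fan and Chiang showed that the fixed-point
iteration, suitably started, then decreases through stabilizing iterates to the
maximal solution, at least linearly if that solution is stabilizing. We give a
short, self-contained proof of their whole theorem. Stability is read off from
an explicit Lyapunov matrix, which replaces their argument on eigenvectors and
kernels, and the rate of convergence comes from a single matrix inequality.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

The subject of this note is the conjugate discrete-time algebraic Riccati
equation (CDARE)
\begin{equation}\label{cdare}
X=\Ric(X):=A^H\overline{X}A-A^H\overline{X}B\,R_X^{-1}B^H\overline{X}A+H,
\qquad R_X:=R+B^H\overline{X}B .
\end{equation}
The data are $A\in\mathbb{C}^{n\times n}$, $B\in\mathbb{C}^{n\times m}$,
$R\in\mathbb{H}_m$ and $H\in\Hn$, where $\mathbb{H}_\ell$ is the real space of
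Hermitian matrices of order $\ell$ and the bar is entrywise conjugation. The
unknown ranges over $\dom:=\{X\in\Hn\mid\det R_X\neq0\}$.

We write $M\geq N$ (resp.\ $M>N$) when $M-N$ is positive semidefinite (resp.\
definite), $\rho(\cdot)$ for the spectral radius and $\|\cdot\|$ for the spectral
norm. As in \cite{fc22}, the solutions of interest are those with $R_X>0$, and
one that dominates all the others is called \emph{maximal}. Under our
assumptions this convention excludes no Hermitian solution
(Proposition~\ref{prop}).

Equation \eqref{cdare} is the dynamic programming equation for the antilinear
system $x_{k+1}=\overline{Ax_k+Bu_k}$ with the cost
$\sum_k(x_k^HHx_k+u_k^HRu_k)$. For positive (semi)definite weights, see
\cite{wz17,z17,lc18}. Fan and Chiang \cite[Theorem~3.1]{fc22} allowed indefinite
weights and, under the assumptions \eqref{ma} below, obtained the maximal
solution as the limit of a fixed-point iteration (FPI). Their theorem is the
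conjugate counterpart of \cite[Theorem~13.1.1]{lr95}.

Most of the work in their proof goes into the stability of the closed loops along
the iteration. They derive Stein inequalities that are only semidefinite, keeping
track of several quadratic remainders. They then suppose that the two-step
closed-loop matrix has an unstable eigenvector, place it in the kernels of two
remainders, and transfer it to a closed loop already known to be stable. The same
mechanism serves in the later papers \cite[Lemma~2.2]{cf22} and
\cite[Lemma~2.2]{c24}, and in \cite[Lemma~2.4]{cf21} for the equation without
conjugation. For the rate of convergence, \cite{fc22} refers to an appendix of
\cite{lc18}.

We prove the same theorem without that mechanism and without the appendix. The
idea is to move an iterate $X$ by $t>0$ in a suitable positive definite
direction. The inequality $\Ric(X)\leq X$ then gains a margin $tI$, while $\Ric$
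departs from its tangent at $X$ by only $O(t^2)$. The result is a \emph{strict}
Stein inequality, from which stability is immediate. The tangent at the limit
gives the rate.

Several ingredients are known. The description of a Riccati operator as the lower
envelope of its affine tangents is standard in dynamic programming \cite{b24}
and underlies Hewer's iteration \cite{h71}. Stability of monotone Riccati iterates
was studied by Bitmead, Gevers, Petersen and Kaye \cite{bgpk85}. Damm and
Hinrichsen \cite{dh01} used concavity and tangency to prove that Newton iterates
are stabilizing, arguing by contradiction with a positive eigenvector. Adding an
auxiliary function to a value function to obtain a strict Lyapunov function is
also a familiar device; see, e.g., \cite{gmtt05}. Steps~1 and~3 of our proof are
condensed forms of arguments in \cite{fc22}. What we contribute is the direct
stability argument of Step~2, together with the short derivation of the rate in
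Step~5.

Section~\ref{sec2} contains the notation and two standard lemmas, with proofs.
The theorem is proved in Section~\ref{sec3} and illustrated on a scalar equation
in Section~\ref{sec4}. Section~\ref{sec5} closes the note.

\section{Preliminaries}\label{sec2}

For $Y\in\dom$ put
\[
F_Y:=R_Y^{-1}B^H\overline{Y}A,\qquad T_Y:=A-BF_Y,\qquad
\widehat{T}_Y:=\overline{T_Y}\,T_Y,\qquad H_Y:=H+F_Y^HRF_Y,
\]
and define two maps on $\Hn$ by
\[
\Lin_Y(X):=T_Y^H\overline{X}\,T_Y,\qquad \Phi_Y(X):=\Lin_Y(X)+H_Y .
\]
The map $\Lin_Y$ is real linear. Both maps preserve order, because $X\geq0$
implies $\overline{X}\geq0$. We use the following sets from \cite{fc22}:
\begin{gather*}
\PP:=\{X\in\Hn\mid R_X>0\},\qquad
\TT:=\{X\in\dom\mid\rho(\widehat{T}_X)<1\},\\
\Ric_\leq:=\{X\in\dom\mid X\leq\Ric(X)\},\qquad
\Ric_\geq:=\{X\in\dom\mid X\geq\Ric(X)\},\\
\Sge:=\{X\in\Hn\mid \Phi_W(X)\leq X\ \text{for some}\ W\in\TT\}.
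\end{gather*}
In \cite{fc22} the last inequality is written $\mathcal{C}_{T_W}(X)\geq H_W$,
where $\mathcal{C}_{T_W}(X)=X-\Lin_W(X)$. Note that $X\geq P$ and $P\in\PP$ imply
$X\in\PP$.

The first lemma is completion of the square.

\begin{Lemma}\label{square}
For $X,Y\in\dom$,
\begin{equation}\label{sq}
\Phi_Y(X)=\Ric(X)+(F_Y-F_X)^HR_X(F_Y-F_X).
\end{equation}
In particular $\Phi_X(X)=\Ric(X)$, and $\Ric(X)\leq\Phi_Y(X)$ if $X\in\PP$.
\end{Lemma}
\begin{proof}
Since $B^H\overline{X}A=R_XF_X$, each side of \eqref{sq} expands to
\[
A^H\overline{X}A+H-F_Y^HR_XF_X-F_X^HR_XF_Y+F_Y^HR_XF_Y. \qedhere
\]
\end{proof}

The second relates $\Lin_Y$ to the spectral radius of $\widehat{T}_Y$.

\begin{Lemma}\label{stein}
Let $Y\in\dom$ and $V\in\Hn$.
\begin{enumerate}
\item[(a)] $\limsup_{k\to\infty}\|\Lin_Y^k(V)\|^{1/k}\leq\rho(\widehat{T}_Y)$.
Hence $\sum_{k\geq0}\Lin_Y^k(V)$ converges if $Y\in\TT$.
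\item[(b)] If $V>0$ and $\Lin_Y(V)<V$, then $Y\in\TT$.
\end{enumerate}
\end{Lemma}
\begin{proof}
We have $\Lin_Y^2(V)=\widehat{T}_Y^HV\widehat{T}_Y$. Thus
$\|\Lin_Y^{2j+i}(V)\|\leq\|\widehat{T}_Y^{\,j}\|^2\|\Lin_Y^i(V)\|$ for $i=0,1$,
and (a) follows from $\|\widehat{T}_Y^{\,j}\|^{1/j}\to\rho(\widehat{T}_Y)$. In (b)
we get $\widehat{T}_Y^HV\widehat{T}_Y\leq\Lin_Y(V)<V$, so $\widehat{T}_Y$ is a
strict contraction in the norm $(x^HVx)^{1/2}$.
\end{proof}

The assumptions of \cite{fc22} are
\begin{equation}\label{ma}
\TT\neq\emptyset\quad\text{and}\quad\Ric_\leq\cap\PP\neq\emptyset,
\end{equation}
and the FPI is
\begin{equation}\label{fpi}
X_{k+1}=\Ric(X_k),\qquad k\geq0 .
\end{equation}
That paper also takes $R$ to be nonsingular, which we shall not need.

\section{The maximal solution of the CDARE}\label{sec3}

The following statement contains \cite[Theorem~3.1]{fc22}. Part (i) is in the
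form recorded in \cite[Theorem~2.1]{cf22}, and part (iii) adds an error bound
valid for every $k$.

\begin{Theorem}\label{main}
Assume \eqref{ma}. Then $\Sge\neq\emptyset$, the CDARE \eqref{cdare} has a maximal
solution $X_M$, and the following hold for every $X_0\in\Sge$.
\begin{enumerate}
\item[(i)] The FPI \eqref{fpi} is well defined, and
$X_k\in\Sge\subseteq\Ric_\geq\cap\PP\cap\TT$ for all $k\geq0$.
\item[(ii)] $X_k\geq X_{k+1}\geq P$ for all $k\geq0$ and all
$P\in\Ric_\leq\cap\PP$.
\item[(iii)] The iterates converge to $X_M$. This matrix is the greatest element
of $\Ric_\leq\cap\PP$, and $\rho(\widehat{T}_{X_M})\leq1$. Moreover,
\begin{equation}\label{rate}
0\leq X_k-X_M\leq\Lin_{X_M}^k(X_0-X_M),\qquad
\limsup_{k\to\infty}\sqrt[k]{\|X_k-X_M\|}\leq\rho(\widehat{T}_{X_M}),
\end{equation}
so the convergence is at least linear whenever $X_M\in\TT$.
\end{enumerate}
\end{Theorem}

\begin{proof}
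For $W\in\TT$ the matrix $\sum_{k\geq0}\Lin_W^k(H_W)$ is a fixed point of
$\Phi_W$, so $\Sge\neq\emptyset$. Let $P\in\Ric_\leq\cap\PP$ be arbitrary. By
Lemma~\ref{square}, $P\leq\Ric(P)\leq\Phi_Y(P)$, and therefore
\begin{equation}\label{shift}
\Lin_Y(U-P)=\Phi_Y(U)-\Phi_Y(P)\leq\Phi_Y(U)-P
\qquad(U\in\Hn,\ Y\in\dom).
\end{equation}
In Steps 1--3, fix $X\in\Sge$ and choose $W\in\TT$ with $\Phi_W(X)\leq X$.

\smallskip\noindent
\emph{Step 1: $X\geq P$ and $X\in\Ric_\geq\cap\PP$.}
By \eqref{shift}, $X-P\geq\Lin_W(X-P)$. Iterating gives
$X-P\geq\Lin_W^k(X-P)\to0$. Hence $X\geq P$, so $X\in\PP$ and
$\Ric(X)\leq\Phi_W(X)\leq X$.

\smallskip\noindent
\emph{Step 2: $X\in\TT$.}
Let $Z:=\sum_{k\geq0}\Lin_W^k(I)$, so that $Z>0$ and $\Lin_W(Z)=Z-I$. For $t>0$
put $U:=X+tZ$. Then $U>P$, so $U\in\PP$ and
\[
\Ric(U)\leq\Phi_W(U)=\Phi_W(X)+t(Z-I)\leq U-tI .
\]
As $R_X$ is invertible, $F_{X+tZ}$ is differentiable in $t$ at $0$. Thus
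$F_X-F_U=O(t)$, and \eqref{sq} gives $\Phi_X(U)=\Ric(U)+O(t^2)$. Consequently
$\Phi_X(U)<U$ for small $t>0$. Now \eqref{shift} yields $\Lin_X(U-P)<U-P$, and
$X\in\TT$ by Lemma~\ref{stein}(b).

\smallskip\noindent
\emph{Step 3: $\Ric(X)\in\Sge$.}
Applying $\Phi_X$ to $\Ric(X)\leq X$ gives
$\Phi_X(\Ric(X))\leq\Phi_X(X)=\Ric(X)$. Since $X\in\TT$, this means that
$\Ric(X)\in\Sge$. So $\Ric$ maps $\Sge$ into itself, and (i) and (ii) follow from
Steps 1 and 2.

\smallskip\noindent
\emph{Step 4: the limit.}
By (ii), the iterates decrease to a limit $X_M$ that dominates every
$P\in\Ric_\leq\cap\PP$. In particular $X_M\in\PP$, so continuity gives
$X_M=\Ric(X_M)$ and $\rho(\widehat{T}_{X_M})\leq1$. Thus $X_M$ is the greatest
element of $\Ric_\leq\cap\PP$, and it does not depend on $X_0$. That set contains
every solution with $R_X>0$, so $X_M$ is the maximal solution.

\smallskip\noindent
\emph{Step 5: the rate.}
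Since $X_k\in\PP$ and $X_M=\Phi_{X_M}(X_M)$, Lemma~\ref{square} gives
\[
0\leq X_{k+1}-X_M\leq\Phi_{X_M}(X_k)-\Phi_{X_M}(X_M)=\Lin_{X_M}(X_k-X_M).
\]
Iterating proves the first part of \eqref{rate}. Taking norms and using
Lemma~\ref{stein}(a) proves the second.
\end{proof}

This completes the proof of the theorem of \cite{fc22}. As a complement, we show
that $X_M$ dominates all Hermitian solutions, even if $R_X>0$ is not demanded of
them. For the equation without conjugation, with $R>0$ and $H\geq0$, the
corresponding fact is proved by a different method in \cite[Theorem~2.5]{cf21}.
Solutions of the CDARE with $R_X<0$ are discussed in \cite{c24}.

\begin{Proposition}\label{prop}
If $\Ric_\leq\cap\PP\neq\emptyset$, then every solution $X\in\dom$ of
\eqref{cdare} satisfies $R_X>0$.
\end{Proposition}
\begin{proof}
Take $P\in\Ric_\leq\cap\PP$, and put $N:=[\,A\ \ B\,]$ and
$M(Y):=\operatorname{diag}(H-P,R)+N^H\overline{Y}N$. For $Y\in\dom$, block
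elimination shows that $M(Y)$ is congruent to
$\operatorname{diag}(\Ric(Y)-P,R_Y)$. Hence $M(P)\geq0$, and so
$M(X)\geq N^H\overline{(X-P)}N$. Let $\nu$ count negative eigenvalues with
multiplicity. Since $\Ric(X)=X$,
\[
\nu(X-P)+\nu(R_X)=\nu(M(X))\leq\nu\bigl(N^H\overline{(X-P)}N\bigr)\leq\nu(X-P).
\]
Thus the nonsingular matrix $R_X$ has no negative eigenvalue.
\end{proof}

\section{A scalar example}\label{sec4}

One family of scalar equations displays the tangency used in Step~2 and shows
that the rate in Theorem~\ref{main} is sharp. It is a special case of the
equation in \cite[Example~4.1]{fc22}.

\begin{example}
Let $n=m=1$, $B=R=1$, $H=0$ and $\alpha:=|A|^2\in(0,1]$. For real $x,y\neq-1$,
\[
\Ric(x)=\frac{\alpha x}{1+x},\qquad
\widehat{T}_y=\frac{\alpha}{(1+y)^2},\qquad
\Phi_y(x)=\frac{\alpha(x+y^2)}{(1+y)^2}
=\Ric(x)+\frac{\alpha(x-y)^2}{(1+x)(1+y)^2}.
\]
So $\Phi_y$ is the tangent line to $\Ric$ at $y$, and its slope is
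$\widehat{T}_y$. We have $\Ric_\leq\cap\PP=[\alpha-1,0]$, and every $x_0>0$ lies in
$\TT$ and in $\Sge$ (take $W=x_0$). Hence \eqref{ma} holds, $x_M=0$ and
$\widehat{T}_{x_M}=\alpha$. Let $x_0>0$.
\begin{enumerate}
\item[(i)] If $\alpha<1$, then $x_{k+1}/x_k=\alpha/(1+x_k)\to\alpha$. The
convergence is linear, and the rate in \eqref{rate} is attained.
\item[(ii)] If $\alpha=1$, then $x_k=x_0/(1+kx_0)$. As already observed in
\cite{fc22}, linear convergence can therefore fail when $X_M\notin\TT$. Here $X=0$
satisfies the conclusions of Step~1 but is not in $\TT$, which explains why
Step~2 must use $W$ again.
\end{enumerate}
\end{example}

\section{Concluding remarks}\label{sec5}

Under the assumptions \eqref{ma}, the theorem of Fan and Chiang rests on two
properties of the order preserving affine maps $\Phi_Y$: each lies above $\Ric$ on
$\PP$, and each agrees with $\Ric$ to first order at $Y$. The proof of
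Theorem~\ref{main} uses only the sign and the size of the remainder in
\eqref{sq}, never its kernel. The passage to the two-step matrix
$\widehat{T}_Y$, which is what distinguishes the conjugate equation from the
standard one, is confined to Lemma~\ref{stein}.

\begin{thebibliography}{99}

\bibitem{b24}
D.~P. Bertsekas, Model predictive control and reinforcement learning: a unified
framework based on dynamic programming, arXiv:2406.00592, 2024.

\bibitem{bgpk85}
R.~R. Bitmead, M.~R. Gevers, I.~R. Petersen, R.~J. Kaye, Monotonicity and
stabilizability properties of solutions of the Riccati difference equation:
propositions, lemmas, theorems, fallacious conjectures and counterexamples,
Systems Control Lett. 5 (1985) 309--315.

\bibitem{c24}
C.-Y. Chiang, On the existence of extremal solutions for the conjugate
discrete-time Riccati equation, arXiv:2411.01546, 2024.

\bibitem{cf21}
C.-Y. Chiang, H.-Y. Fan, An efficient iteration for the extremal solutions of
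discrete-time algebraic Riccati equations, arXiv:2111.08923, 2021.

\bibitem{cf22}
C.-Y. Chiang, H.-Y. Fan, Inheritance properties of the conjugate discrete-time
algebraic Riccati equation, arXiv:2212.01966, 2022.

\bibitem{dh01}
T. Damm, D. Hinrichsen, Newton's method for a rational matrix equation occurring
in stochastic control, Linear Algebra Appl. 332--334 (2001) 81--109.

\bibitem{fc22}
H.-Y. Fan, C.-Y. Chiang, On the maximal solution of the conjugate discrete-time
algebraic Riccati equation, arXiv preprint, May 2022.

\bibitem{gmtt05}
G. Grimm, M.~J. Messina, S.~E. Tuna, A.~R. Teel, Model predictive control: for
want of a local control Lyapunov function, all is not lost, IEEE Trans. Automat.
Control 50 (2005) 546--558.

\bibitem{h71}
G.~A. Hewer, An iterative technique for the computation of the steady state gains
for the discrete optimal regulator, IEEE Trans. Automat. Control 16 (1971)
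382--384.

\bibitem{lr95}
P. Lancaster, L. Rodman, Algebraic Riccati Equations, Clarendon Press, Oxford,
1995.

\bibitem{lc18}
M.~M. Lin, C.-Y. Chiang, An accelerated technique for solving one type of
discrete-time algebraic Riccati equations, J. Comput. Appl. Math. 338 (2018)
91--110; arXiv:1706.02478.

\bibitem{wz17}
A.-G. Wu, Y. Zhang, Complex Conjugate Matrix Equations for Systems and Control,
Springer, Singapore, 2017.

\bibitem{z17}
B. Zhou, On linear quadratic optimal control of discrete-time complex-valued
linear systems, arXiv:1709.05033, 2017.

\end{thebibliography}

\end{document}
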